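# Cycles in the dynamics of opinion expression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the social feedback model of the spiral of silence, agents with fixed opinions use $Q$-learning to decide whether to speak. On an undirected network the underlying game has a potential, and the averaged learning equations cannot oscillate. We ask whether the learning process itself comes to rest. We study its large-population limit at a fixed learning rate $\alpha$, for identical agents with expression cost $c>0$ and high choice sensitivity $\beta$. If $\alpha+c>1$, expression eventually becomes exponentially rare in $\beta$ on every block network. If $\alpha+c<1$ and $c$ avoids an explicit sequence, then for every large $\beta$ there is an undirected block network, with weights depending on $\beta$, on which two opinions can take turns in dominating public discourse forever. Four blocks suffice. With more blocks, the public share of one opinion can swing periodically between values arbitrarily close to 0 and 1.

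> "She will never sit down on a hot stove-lid again—and that is well; but also she will never sit down on a cold one any more." [1]

## I. Introduction

The spiral of silence [2] is usually described as a process with an end. One camp gains confidence, the other withdraws, and the resulting climate of opinion confirms itself. A later reversal is then naturally attributed to an outside event or to people changing their minds.

Gaisbauer, Olbrich and Banisch [3] gave the process a precise form. Their agents play a silence game on a weighted block network and learn from the responses to their own statements. Replacing random responses by expected rewards yields a two-dimensional system, whose fixed points describe the possible outcomes. Castillo and Cozzo [4] studied hysteresis in this system and its dependence on clustering, and Charalambous [5] coupled learned silence to opinion change.

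The averaging discards one feature of the learning rule. An agent learns only when she speaks, so a run of bad luck can silence her for a long time without being corrected. For a single learner this is the hot stove effect [6, 7]. Simulations in [3] show that a finite learning rate displaces the outcome from the predicted fixed point. We ask whether it can do more: *can the climate of opinion keep reversing, although the agents are identical, their ties are mutual, and neither opinions nor circumstances ever change?*

Cycles are known in related settings. Goll, Heitzig and Barfuss [8] found them for two discounting $Q$-learners in the prisoner's dilemma. They also occur in congestion games, under multiplicative weights with large steps [9] and under $Q$-learning [10], where negative feedback is built into the payoffs. Mean-field particle systems can oscillate when the units have their own excitable dynamics [11] or the interaction is dissipated [12], and there is evidence that non-exponential waiting times have the same effect [13]. Our agents are myopic, carry a single number and update one at a time. Their game has both a potential and strategic complementarities. To our knowledge, persistent oscillation has not been established or reported for this model.

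We show that, for large $\beta$ and on suitable networks, it occurs at arbitrarily small positive learning rates. We also locate the boundary of the regime in which it is possible. Sections II and III describe the setting and recall why averaging excludes cycles. Section IV introduces the large-population limit and states the results, which are proved in Section V. Section VI discusses their scope. Technical estimates are in the appendices.

## II. Block-structured setting

We use the weighted blocks of [3], but allow an opinion group to consist of several blocks. There are finitely many blocks. Block $g$ holds opinion $o_g\in\{1,2\}$ and contains a fraction $\pi_g>0$ of the $N$ agents. An edge between blocks $g$ and $g'$ has weight $q_{gg'}=q_{g'g}\in[0,1]$, and no agent is isolated. Neighbors are chosen in proportion to these weights. As $N\to\infty$, an agent of $g$ therefore addresses block $g'$ with probability

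$$f_{gg'}=\frac{\pi_{g'}q_{gg'}}{\sum_{g''}\pi_{g''}q_{gg''}}. \tag{1}$$

Let $\Gamma$ be any symmetric nonnegative matrix with positive row sums $d_g$. Weights proportional to $\Gamma_{gg'}/(\pi_g\pi_{g'})$ give $f_{gg'}=\Gamma_{gg'}/d_g$. We can thus specify a network by $\Gamma$ and choose the block sizes afterwards.

## III. The silence game and its averaged dynamics

For distinct agents $i,j$, let $J_{ij}$ be their edge weight, with a minus sign if they disagree. Put $J_{ii}=0$ and $d_i=\sum_j|J_{ij}|$. Write $s_i=1$ for expression and $s_i=0$ for silence. Silence pays 0, and expression pays $d_i^{-1}\sum_jJ_{ij}s_j-c$. This game has the weighted potential $\frac12\sum J_{ij}s_is_j-c\sum d_is_i$. After reversing the order of the two actions in one camp, it also has strategic complementarities.

A learning agent holds an estimate $Q_i\in[-1-c,1-c]$ of the value of expression and speaks with probability

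$$p_i=p(Q_i),\qquad p(Q)=\frac1{1+e^{-\beta Q}}.$$

Up to a time scale, the averaged equations of [3] are $\dot Q_i=\bar r_i-Q_i$, where $\bar r_i=d_i^{-1}\sum_jJ_{ij}p_j-c$. They have the classical Lyapunov function [14, 15]

$$\mathcal L=-\tfrac12\sum_{i,j}J_{ij}p_ip_j+\sum_id_i\Big(cp_i+\frac{p_i\ln p_i+(1-p_i)\ln(1-p_i)}{\beta}\Big).$$

Indeed, $\partial\mathcal L/\partial p_i=-d_i(\bar r_i-Q_i)$, so $\mathcal L$ decreases strictly away from fixed points. The same is true for $\dot Q_i=p_i(\bar r_i-Q_i)$, which accounts for the slower learning of quiet agents. Neither system has a cycle on any undirected network.

## IV. Q-learning and a large-population perspective

We now keep the algorithm of [3] without averaging the rewards.

1. Each agent is activated at rate 1 and then speaks with probability $p(Q)$.
2. A speaker addresses a random neighbor, who answers with her own probability of expression.
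3. The feedback is $\eta=0$ for agreement, $\eta=1$ for no answer and $\eta=2$ for disagreement. The reward is $1-c-\eta$.
4. The speaker replaces $Q$ by $Q^\eta=(1-\alpha)Q+\alpha(1-c-\eta)$.

All agents share $\alpha\in(0,1]$, $\beta>0$ and $c>0$. Let $\mu_g(t)$ be the distribution of $Q$ in block $g$. Its expression rate is $x_g=\int p\,d\mu_g$, and its silent fraction is $y_g=1-x_g$. The feedback probabilities are

$$P_g(1)=z_g=\sum_{g'}f_{gg'}y_{g'},\qquad P_g(2)=b_g=\sum_{g':\,o_{g'}\ne o_g}f_{gg'}x_{g'}, \tag{2}$$

and $P_g(0)=a_g=1-z_g-b_g$. As $N\to\infty$, the distributions obey

$$\frac{d}{dt}\int\varphi\,d\mu_g=\int p(Q)\sum_{\eta=0}^2P_g(\eta)\,[\varphi(Q^\eta)-\varphi(Q)]\,\mu_g(dQ) \tag{3}$$

for bounded measurable $\varphi$ (Appendix B). The total expression rate and the public share of opinion 1 are

$$\bar x=\sum_g\pi_gx_g,\qquad S=\frac1{\bar x}\sum_{g:\,o_g=1}\pi_gx_g.$$

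**Theorem 1.** *If $\alpha+c>1$, every solution of (3) on every block network satisfies*

$$\limsup_{t\to\infty}x_g(t)\le100\,e^{-\beta(\alpha+c-1)}\quad\text{for all }g.$$

In this regime, no lasting oscillation of the expression rates keeps a positive amplitude as $\beta\to\infty$. For the other regime, define

$$c_j=(1-\alpha)^j(1+j\alpha),\qquad j\ge1.$$

For $0<\alpha<1$, this sequence decreases strictly from $c_1=1-\alpha^2$ to zero.

**Theorem 2.** *Let $\alpha>0$ and $0<c<1-\alpha$, with $c\ne c_j$ for all $j$. Let $n\ge2$ be determined by $c_n<c<c_{n-1}$, and let $0<\xi<1/2$. There are blocks, opinions and block sizes, with opinion 2 held by less than a fraction $\xi$ of the population, such that for every sufficiently large $\beta$ some connected symmetric weights give the following.*

*(i) Equation (3) has a periodic solution on which $S$ and $\bar x$ both exceed $1-\xi$ at some times and are both below $\xi$ at others. Up to bounded factors, its period is $e^{\beta(\alpha+c-(1-\alpha)^n)}$.*

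*(ii) Both situations recur at arbitrarily late times for a nonempty set of initial distributions that is open in total variation.*

*With four blocks and a suitable minority size, (i) and (ii) hold with the two situations replaced by $S>\frac12+\xi_0$ and $S<\frac12-\xi_0$, for some $\xi_0>0$ independent of $\beta$.*

By Appendix B, if the initial values of $N$ agents are drawn independently from these distributions, any prescribed number of reversals occurs with probability tending to one as $N\to\infty$.

## V. Analysis of the two regimes

### A. High costs

We first prove Theorem 1. Put $\bar p=p(1-c-\alpha)$, so that $\bar p<1/2$ and $\bar p\le e^{-\beta(\alpha+c-1)}$. Let $X=\max_g\limsup_tx_g(t)$. Then $X\le p(1-c)<1$. Suppose that $X>100\bar p$. Choose a block and times $t_j\to\infty$ with $x(t_j)\to X$. In this block, $a(t)\le X+o(1)$ as $t\to\infty$.

Any feedback other than agreement leaves the speaker with $Q\le1-c-\alpha$. Let $m$ be the mass of this set. From (3) and $\int p^2d\mu\ge x^2$ we obtain

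$$\dot x\le x\,[a+(1-a)\bar p-x],\qquad \dot m\ge(1-a)x-\bar p\,m,\qquad 1-x\ge m/2. \tag{4}$$

Set $X_1=X+(1-X)\bar p$ and $s_0=(\ln100)/X_1$. The first inequality is linear in $1/x$, and $X_1/X-1<1/100$. Integrating it backwards gives, uniformly for $0\le s\le s_0$,

$$\frac1{x(t_j-s)}\le\frac{1+(X_1/X-1)e^{X_1s}}{X_1}+o(1)\le\frac2{X_1}+o(1).$$

The second inequality then yields

$$\liminf_jm(t_j)\ge(1-X)\frac{X_1}2s_0e^{-\bar ps_0}\ge(1-X)\frac{\ln100}{2}\,100^{-1/100}>2(1-X).$$

This contradicts the third inequality and proves Theorem 1. ∎

### B. Two kinds of silence

From now on the assumptions of Theorem 2 hold and $\beta\to\infty$. Error terms are uniform in time and over the solutions considered.

We describe an agent by her feedback history $\omega\in\{0,1,2\}^{\mathbb N_0}$, most recent letter first, and put

$$Q(\omega)=1-c-\sum_{i\ge0}\alpha_i\omega_i,\qquad\alpha_i=\alpha(1-\alpha)^i.$$

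An update prepends a letter. Equation (3) makes sense for distributions of histories, and its solutions project to solutions for $Q$.

In a constant environment the letters are independent, and each history lasts for a mean time $1+e^{-\beta Q}$. This is Denrell's calculation [7]. Here it gives the stationary odds of silence

$$\frac yx=e^{-\beta(1-c)}\prod_{i\ge0}\big(a+ze^{\beta\alpha_i}+be^{2\beta\alpha_i}\big).$$

We use this formula only to choose scales on which two of its terms dominate. Let

$$\zeta=\frac{c-(1-\alpha)^n}{n},\qquad\rho=e^{-\beta\zeta},\qquad\varepsilon=e^{-\beta\alpha},\qquad T=\rho^{-n}.$$

The definition of $n$ gives

$$\alpha_n<\zeta<\alpha_{n-1},\qquad\sum_{i<n}(\alpha_i-\zeta)=1-c. \tag{5}$$

We will take $z$ of order $\rho$ and $b$ of order $\rho\varepsilon$.

Group the histories by their $L=\lceil\beta\rceil$ most recent letters. For a word $\sigma$ of length $L$, let $m_\sigma$ be its mass, and put $Q(\sigma)=Q(\sigma000\ldots)$ and $p_\sigma=p(Q(\sigma))$. The two relevant words are

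$$V=1^n0^{L-n},\qquad W=2\,1^{n-1}0^{L-n},$$

with $Q(V)=-n\zeta$ and $Q(W)=-n\zeta-\alpha$. An agent in $V$ has gone unanswered $n$ times in a row and stays silent for a time of about $T$. An agent in $W$ has gone unanswered $n-1$ times and has then been contradicted. She stays silent for about $T/\varepsilon$. We write $v=m_V$ and $w=m_W$.

### C. Structural parameters

The network has two *cores*, $H$ and $C$, and *satellites* $A,B,F_1,\dots,F_J$, where $J=0$ is allowed. Block $C$ holds opinion 2, and all other blocks hold opinion 1. With $F_0=A$, we prescribe

$$f_{AA}=k\rho,\quad f_{AB}=l\rho,\quad f_{BA}=8\rho,\quad f_{BC}=\kappa\rho\varepsilon,\quad f_{F_jF_{j-1}}=k_j\rho. \tag{6}$$

The positive constants $k,l,\kappa,k_j$ will be chosen independently of $\beta$.

To realize (6) symmetrically, take the row sums

$$d_A=8,\quad d_B=l,\quad d_{F_j}=e^{-3j\beta},\quad d_H=d_C=e^{3\beta}.$$

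Set $\Gamma_{gg'}=\Gamma_{g'g}=d_gf_{gg'}$ for the pairs in (6). The two prescriptions for $\Gamma_{AB}$ agree. Complete the row of each satellite by an edge to $H$, and the row of each core by its diagonal entry. This network is connected. Apart from (6), the contacts from satellites to $H$, and the contacts inside the cores, all $f_{gg'}$ are $O(e^{-3\beta})$.

Next we specify a set of states in which other words play no role. For $\nu>0$ and $\lambda=1+1/L$, put

$$\bar P_\nu(1)=\beta e^{-\beta\nu},\qquad\bar P_\nu(2)=\varepsilon\bar P_\nu(1),\qquad K_\nu(\sigma)=\prod_{i:\,\sigma_i\ne0}\lambda^{i+1}\bar P_\nu(\sigma_i).$$

A block is *$\nu$-tame* if $p_\sigma m_\sigma\le K_\nu(\sigma)$ for all $\sigma$. A state is *admissible* if the cores are $(1-c)$-tame, the satellites are $\zeta$-tame, and $w\le e^{-\beta}$ in each satellite other than $B$.

An *admissible solution* is one that starts in an admissible state. To prepare for part (ii), we allow its feedback probabilities to differ from (2) by continuous errors of size at most $e^{-3\beta}$. Write $\hat z=z/\rho$ and $\hat b=b/(\rho\varepsilon)$. Appendix A proves the following.

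**Lemma.** *For large $\beta$, admissible solutions remain admissible. The cores have silent fractions at most $3e^{-\beta(1-c)}$, and each satellite has $y=v+w+o(1)$. After an initial interval of length $o(T)$, in which $v$ and $w$ change by $o(1)$, each satellite satisfies*

$$T\dot v=x\hat z^{\,n}-v+o(1),\qquad T\dot w=\varepsilon\,[\,x\hat b\hat z^{\,n-1}-w+o(1)\,]. \tag{7}$$

Since $\zeta<\alpha<1-c$, the cores contribute $o(1)$ to $\hat z$. For the rest of this section, abbreviate

$$y=v_A,\qquad u=v_B+w_B,\qquad w=w_B,$$

and let a prime on these variables denote differentiation in $\tau=t/T$. Equations (6) and (7) give

$$\begin{aligned}
y'&=(1-y)(ky+lu)^n-y+o(1),\\
u'&=(1-u)(8y)^n-u+w+o(1),\\
w'&=\varepsilon\,[G+o(1)],\qquad G=\kappa(1-u)(8y)^{n-1}-w.
\end{aligned}\tag{8}$$

### D. Bifurcations of the fast system

Freeze $w\in(0,1)$ and drop the errors in the first two equations. Call the resulting vector field $(\Phi_1,\Phi_2)$. It leaves the square $[0,1]^2$ forward invariant, and its Jacobian has nonnegative off-diagonal entries there. Every bounded orbit of such a planar cooperative system is eventually monotone in both coordinates, and so converges to a fixed point [16, Ch. 3].

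To choose the constants, define

$$r(y)=\frac1{1+(8y)^n},\qquad R(y)=(8y)^{n-1}r(y),\qquad\Psi_0(y)=\Big(\frac y{1-y}\Big)^{1/n}.$$

Note that $R'(y)<0$ whenever $(8y)^n>n-1$. Moreover,

$$\Psi_0''(y)=\Psi_0(y)\,\frac{2y-1+1/n}{n\,y^2(1-y)^2}.$$

This diverges at both ends of $(0,1)$ and has a single simple zero, $y_0=(n-1)/(2n)\ge1/4$. The tangent to $\Psi_0$ at $y_0$ has positive slope and intercept $\Psi_0(y_0)(n-1)/(n+1)>0$.

We can therefore fix a small $\chi>0$ such that $\Psi=\Psi_0+\chi r$ has a single inflection point $y_*$, with

$$\Psi'''(y_*)>0,\quad\Psi'(y_*)>0,\quad\Psi(y_*)-y_*\Psi'(y_*)>\chi,\quad R'(y_*)<0.$$

For small $h>0$, set

$$k=\Psi'(y_*)+h^2,\quad l=\Psi(y_*)-ky_*,\quad w_*=1-\frac\chi l,\quad\kappa=\frac{w_*}{(1-w_*)R(y_*)}.$$

Then $k,l,\kappa>0$ and $0<w_*<1$. The fixed points of the fast system have $0<y<1$ and are given by

$$1-u=(1-w)r(y),\qquad w=\Lambda(y):=w_*+\frac{\Psi(y)-ky-l}{l\,r(y)}. \tag{9}$$

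Eliminating $u$ by the first relation turns $\Phi_1$ into

$$(1-y)\big[(\Psi_0-lr\,(\Lambda-w))^n-\Psi_0^n\big].$$

At a fixed point, the $y$-derivative of this expression has the sign of $-\Lambda'$. Its product with $\partial_u\Phi_2<0$ is the Jacobian determinant. If $\Lambda'>0$, the determinant is positive, which forces $\partial_y\Phi_1<0$ as well. Such a fixed point is therefore a hyperbolic sink.

The numerator in (9) equals $D(y)-h^2(y-y_*)$, where $D$ is the difference between $\Psi$ and its tangent at $y_*$. The inflection is unique and nondegenerate, so $|D(y)|\ge\mathrm{const}\,|y-y_*|^3$ on $(0,1)$. Hence all fixed points with $w-w_*=O(h^3)$ have $y=y_*+hY$ with bounded $Y$. On bounded sets, Taylor expansion gives

$$h^{-3}\,[\Lambda(y_*+hY)-w_*]\longrightarrow M_3Y^3-M_1Y\qquad(h\to0), \tag{10}$$

together with two derivatives, for constants $M_1,M_3>0$.

For small $h$, the fixed points over a window of width $O(h^3)$ around $w_*$ thus form an S-shaped curve. Its two folds lie over values $w_-<w_*<w_+$ inside the window. The lower branch $\mathbf e^-(w)$, with smaller $y$, exists for $w\le w_+$. The upper branch $\mathbf e^+(w)$ exists for $w\ge w_-$. Both consist of hyperbolic sinks, except at the folds.

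At a fixed point, the slow drift is

$$G=\kappa(1-w)R(y)-w=w_*\frac{R'(y_*)}{R(y_*)}\,hY+O(h^2).$$

By (10), $Y$ is bounded away from zero on both outer branches. We fix $h$ so small that

$$G>0\text{ on the lower branch},\qquad G<0\text{ on the upper branch}, \tag{11}$$

including their folds. The drift carries each branch towards its fold.

### E. The cycle

Properties (10) and (11) are those of a relaxation oscillator [17]. The errors in (8) are only known to be uniformly small, so we verify the cycle directly.

*Following a branch.* Consider a compact piece of an outer branch that avoids its fold. The linearizations along it have quadratic Lyapunov functions that depend smoothly on $w$. Since $w'=O(\varepsilon)$, there is a constant $M$ with the following property. A solution at a sufficiently small distance $d_0$ from the branch is, after time $\tau$, at distance at most $Md_0e^{-\tau/M}+o(1)$, as long as $w$ stays over the piece.

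Each sink $(\mathbf e^\pm(w),w)$ therefore has an open *capture neighborhood*, independent of $\beta$. A solution entering it comes within $o(1)$ of the branch in time $\varepsilon^{-1/2}$, during which $w$ changes by $o(1)$. It then follows the branch to within any prescribed distance of the fold. By (11), $w'$ has a fixed sign and is of order $\varepsilon$ during this motion.

*Passing a fold.* At $w=w_+$, the fast system has exactly two fixed points: the sink $\mathbf e^+(w_+)$ and the fold, where $G>0$. Every orbit converges to one of them. Hence, at some time $\tau\ge1$, each orbit either lies in the capture neighborhood of the sink or has $\int_0^\tau G>2$.

Both conditions are open. Compactness of the square and continuous dependence give constants $\Theta,\gamma>0$ such that the following holds for large $\beta$. A solution of (8) with $|w-w_+|\le\gamma$ is, after a time in $[1,\Theta]$, either captured or has increased $w$ by at least $\varepsilon$. We may take $\gamma$ as small as we wish.

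Apply this repeatedly, starting when $w=w_+-\gamma$. The value of $w$ stays above $w_+-\gamma-O(\varepsilon)$, and within time $O(1/\varepsilon)$ the solution is captured or reaches $w_++\gamma$. At $w_++\gamma$ the upper sink is the only fixed point, so the same compactness argument gives capture within a bounded time. The passage at $w_-$ is identical with the signs reversed.

*Closing the cycle.* Choose a small closed box $U$ centered at $\mathbf e^-(w_*)$ such that $U\times\{w_*\}$ lies in its capture neighborhood. Let $\Sigma$ be the set of admissible states with $w=w_*$ and $(y,u)\in U$.

Every admissible solution starting in $\Sigma$ follows the lower branch, passes the fold at $w_+$, follows the upper branch, and passes the fold at $w_-$. It then returns to $w_*$ within $o(1)$ of $\mathbf e^-(w_*)$, and so returns to $\Sigma$. In the original time, this takes between two constant multiples of

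$$T/\varepsilon=e^{\beta(\alpha+c-(1-\alpha)^n)}.$$

To obtain an exactly periodic solution we use a fixed point argument on distributions, an idea used by Scheutzow for the mean-field Brusselator [18]. The set $\Sigma$ is defined by finitely many closed linear conditions on word masses, so it is convex and weakly compact.

It is also nonempty. Take $(y,u)=\mathbf e^-(w_*)$, where $u\ge w_*$ by (9). Give $A$ mass $y$ on $V000\ldots$. Give $B$ mass $u-w_*$ on $V000\ldots$ and mass $w_*$ on $W000\ldots$. Put all remaining mass on the zero history. This state, which we call $\mu^0$, is admissible because $p_V\le\rho^n\le K_\zeta(V)$ and $p_W\le\varepsilon\rho^n\le K_\zeta(W)$.

For the equation without input errors, define the return time in two steps. First wait until $w=(w_-+w_*)/2$, and then until $w=w_*$. Both crossings occur while a branch is being followed, so both are transversal. The flow is weakly continuous (Appendix B), and hence the return map $\Sigma\to\Sigma$ is continuous. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex set in a locally convex space has a fixed point. This fixed point gives a periodic solution of (3).

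### F. Public predominance

Let $0<y_0^-<y_0^+$ be the $y$-coordinates of $\mathbf e^-(w_*)$ and $\mathbf e^+(w_*)$. Each cycle contains two $\tau$-intervals of length $\varepsilon^{-1/2}$ on which $y=y_0^-+o(1)$ and $y=y_0^++o(1)$, respectively.

For four blocks ($J=0$), choose $\pi_C=\pi_A[1-(y_0^-+y_0^+)/2]$ and make $H$ and $B$ sufficiently small. Since $x_C=1-o(1)$, the share $S$ lies above $1/2$ on the first interval and below it on the second, by a fixed margin.

The blocks $F_j$ amplify this swing. By (7),

$$v_{F_j}'=(1-v_{F_j})(k_jv_{F_{j-1}})^n-v_{F_j}+o(1).$$

This equation is linear in $v_{F_j}$, with damping at least 1. By induction on $j$, at the ends of the two intervals $v_{F_j}=y_j^\pm+o(1)$, where

$$y_j^\pm=\frac{(k_jy_{j-1}^\pm)^n}{1+(k_jy_{j-1}^\pm)^n}.$$

Since $n\ge2$, a small $k_j$ gives $y_j^+/y_j^-\ge(y_{j-1}^+/y_{j-1}^-)^{3/2}$. Finitely many blocks make this ratio as large as desired. Put $\xi_1=\xi/5$. A final block with $k_J=(y_{J-1}^+y_{J-1}^-)^{-1/2}$ then has $y_J^-<\xi_1^2$ and $y_J^+>1-\xi_1^2$.

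Give $C$ the share $\xi_1$, and give the blocks other than $C$ and $F_J$ a total share $\xi_1^2$. In one phase, opinion 1 is expressed at a rate of at least $1-2\xi_1$, so $S,\bar x>1-\xi$. In the other phase, it is expressed at a rate of at most $2\xi_1^2$, while opinion 2 has a rate between $\xi_1/2$ and $\xi_1$. Then $S\le4\xi_1$ and $\bar x\le2\xi_1$. This proves (i).

For (ii), note that the $Q$-distributions of $\mu^0$ have finite support. All distributions sufficiently close to them in total variation can therefore be written as

$$(1-e^{-3\beta})\mu_g^0+e^{-3\beta}\tilde\mu_g$$

with probability distributions $\tilde\mu_g$. Given the feedback probabilities of the full solution, (3) is linear. The component starting from $\mu^0$ is thus an admissible solution with input errors at most $e^{-3\beta}$. It returns to $\Sigma$ again and again, and its expression rates differ from those of the full solution by at most $e^{-3\beta}$. This applies to both networks and completes the proof of Theorem 2. ∎

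## VI. Discussion and outlook

*Reversals without a cause outside the model.* In Theorem 2, an arbitrarily small minority periodically makes almost all public statements and is then drowned out again. Within this model, a reversal of the opinion climate is therefore no proof of persuasion, of media influence, or of a change in the network.

*Encouragement and exposure.* The negative feedback comes from the inequality $R'<0$. When their allies in $A$ answer more often, the members of $B$ speak more often. More of them are then contradicted just after a run of unanswered statements, and fall into the long silence $W$. Their absence discourages $A$. Once $A$ has become quieter, $B$ is less exposed and slowly recovers. This mechanism depends on the order of an individual's experiences, which expected rewards do not record.

*The learning rate as a cost.* In the silence game, a sufficiently isolated group can sustain expression for every $c<1$. For the learning process at large $\beta$, the threshold is $1-\alpha$. Above it, Theorem 1 silences every network. Below it, apart from the values $c_j$, expression can persist and can even cycle.

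*Limits and outlook.* Theorem 2 is an existence result. Its weights are tuned to $\beta$, some are exponentially small, and the period is exponentially long. We have not estimated the values of $\beta$ and $N$ that it requires, and we do not claim that the periodic solution is unique or attracts the solutions in (ii). The costs $c_j$, at which further histories compete with $V$ and $W$, and the line $\alpha+c=1$ are not covered. Whether cycles occur with only the two blocks of [3], or with three, remains open.

## Appendix A: Proof of the lemma

Let $\phi_\sigma$ be the integral of $p$ over the histories beginning with $\sigma$. On these histories, $0\le Q(\sigma)-Q\le2(1-\alpha)^L$. Both $\ln p$ and $\ln(1-p)$ are $\beta$-Lipschitz. With $\delta=2\beta(1-\alpha)^L$ and $\beta$ large, it follows that

$$(1-\delta)p_\sigma m_\sigma\le\phi_\sigma\le p_\sigma m_\sigma,\qquad1-p\le2p_\sigma e^{-\beta Q(\sigma)}. \tag{A1}$$

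Writing $\sigma=\sigma_0\sigma'$, we have the exact balance

$$\dot m_\sigma=P(\sigma_0)\sum_{\eta=0}^2\phi_{\sigma'\eta}-\phi_\sigma. \tag{A2}$$

*Silent fractions.* By (A1), a word $\sigma$ contributes at most $2e^{-\beta(1-c)}\prod_{i<L}E_i(\sigma_i)$ to the silent fraction of a $\nu$-tame block, where

$$E_i(0)=1,\qquad E_i(1)=3\beta e^{\beta(\alpha_i-\nu)},\qquad E_i(2)=3\beta e^{\beta(2\alpha_i-\alpha-\nu)}.$$

For a core, $\nu=1-c>\alpha$. Summing over all words gives

$$y\le2e^{-\beta(1-c)}\big(1+6\beta e^{-\beta(1-c-\alpha)}\big)^L\le3e^{-\beta(1-c)}. \tag{A3}$$

For a satellite, $\nu=\zeta$. By (5), the largest factors belong to letters 1 and 2 at position 0, to letter 1 at positions $1,\dots,n-1$, and to letter 0 afterwards. These choices form exactly $V$ and $W$, each with product $(3\beta)^ne^{\beta(1-c)}$. At any position, the factor of another letter is at most $3\beta e^{-\beta\Delta}$ times the largest one, where

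$$\Delta=\min\{\alpha_{n-1}-\zeta,\ \zeta-\alpha_n,\ \alpha^2\}>0.$$

All other words together therefore contribute at most

$$4(3\beta)^n\big[(1+6\beta e^{-\beta\Delta})^L-1\big]=o(1).$$

On $V$ and $W$ we have $p\le1/T$. Hence $y=v+w+o(1)$.

*Invariance.* In an admissible state, (6) and (A3) give $z\le\bar P_\nu(1)$ and $b\le\bar P_\nu(2)$ in every block, with that block's value of $\nu$. This remains true with the permitted input errors.

Let $\sigma\ne0^L$. In passing from $\sigma$ to a predecessor $\sigma'\eta$, each nonzero letter of $\sigma$ loses one factor $\lambda$ in $K_\nu$. The inflow in (A2) is therefore at most

$$\lambda^{-1}\big(1+6\beta e^{-\beta\nu}\big)K_\nu(\sigma)<(1-\delta)K_\nu(\sigma). \tag{A4}$$

The inequality holds because $1-\lambda^{-1}=1/(L+1)$, while the other corrections are exponentially small. Thus $\dot m_\sigma<0$ whenever $p_\sigma m_\sigma=K_\nu(\sigma)$. The constraint for $0^L$ always holds.

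In a satellite other than $B$, we have $b=O(e^{-3\beta})$. Also $p_W\ge e^{-\beta}/2$, since $n\zeta+\alpha<1$. So $\dot w<0$ whenever $w=e^{-\beta}$. Each of the finitely many constraints points strictly inwards when it is attained, which proves invariance.

*Reduced equations.* Fix a satellite. Index the word $1^j0^{L-j}$ by $j$, and put $\theta_j=\rho^{-j}p_jm_j$. Tameness gives $\theta_j\le(3\beta)^j$. Since

$$\sum_{\sigma\ne0^L}\phi_\sigma\le(1+6\beta\rho)^L-1=o(1),$$

we have $\theta_0=x+o(1)$.

For $1\le j\le n$, the predecessors of word $j$ are word $j-1$ and two words with a nonzero last letter. Each of the latter has flux at most $(3\beta\rho)^j$. As $\hat z$ is bounded, (A1) and (A2) give

$$\dot\theta_j=p_j\,[\hat z\theta_{j-1}-\theta_j+o(1)],\qquad1\le j<n. \tag{A5}$$

The words $V$ and $W$ have the same predecessors, and $Tp_V\to1$ and $Tp_W/\varepsilon\to1$. In the same way,

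$$T\dot v=\hat z\theta_{n-1}-v+o(1),\qquad T\dot w=\varepsilon\,[\hat b\theta_{n-1}-w+o(1)]. \tag{A6}$$

It remains to identify $\theta_{n-1}$. Let

$$t_0=\beta/p_{n-1}=\beta\big(1+Te^{-\beta\alpha_{n-1}}\big),$$

so that $t_0/T$ is exponentially small. By tameness and (A4), $|\dot v|,|\dot w|\le(3\beta)^n/T$ in every satellite. On any interval of length $nt_0$, all these masses change by $o(1)$. By the estimates for the silent fractions, so do $x$ and $\hat z$.

For $1\le j<n$ and $t\ge t_0$, variation of constants in (A5) gives

$$\theta_j(t)=e^{-p_jt_0}\theta_j(t-t_0)+\int_0^{t_0}p_je^{-p_js}(\hat z\theta_{j-1})(t-s)\,ds+o(1).$$

Since $p_jt_0\ge\beta$, the first term is at most $e^{-\beta}(3\beta)^n$. By induction, $\theta_j=x\hat z^{\,j}+o(1)$ for $t\ge jt_0$. Substituting into (A6) proves (7). ∎

## Appendix B: The large-population limit

The right-hand side of (3) is locally Lipschitz in total variation and preserves positivity and mass. Solutions therefore exist for all times and are unique, both for $Q$-values and for histories.

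Both state spaces are compact, and the jump operator maps continuous functions to continuous functions. Solutions are uniformly Lipschitz in time. If their initial data converge weakly, the Arzelà–Ascoli theorem gives subsequential limits, and each limit solves (3). By uniqueness, the flow is weakly continuous, uniformly on bounded time intervals.

For finite $N$ we use the standard coupling [19]. Draw the initial values independently from the $\mu_g(0)$. Give each agent a twin with the same initial value, activation times and uniform random variables, but with the deterministic feedback probabilities (2). The twins are independent and have the distributions $\mu_g(t)$.

Let $D_N(t)$ be the largest probability that an agent has separated from her twin by time $t$. The empirical expression rates differ from $x_g(t)$ in mean by at most $D_N(t)+O(N^{-1/2})$. The feedback probabilities are affine in these rates, up to an error that vanishes as $N\to\infty$. Hence

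$$D_N(t)\le\mathrm{const}\int_0^t[D_N(s)+o(1)]\,ds.$$

By Gronwall's inequality, $D_N(t)\to0$. The empirical expression rates thus converge in probability at any finite set of times.
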